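# Periodic Load Balancing at the Critical Sampling Scale: A Lower Bound and Arithmetic Heavy-Traffic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ parallel queues in discrete time, with bounded i.i.d. arrivals and services, whose dispatcher ranks the queues once every $T$ slots. Luo and Zubeldia proved that many such policies are heavy-traffic delay optimal when $T=o(\epsilon^{-1/2})$, where $\epsilon$ is the capacity slack. We analyze the scale $T\sim\tau/\epsilon$. There, every policy that sends a whole cycle of arrivals to one server loses optimality, even if it knows the future. If the service rates $\mu_i$ are linearly independent over $\mathbb Q$, the smallest possible excess in the scaled total queue length is exactly $(n-1)\tau\sum_i\mu_i$, and periodic Join the Shortest Expected Delay (JSED) attains it. If the rates are commensurable and the service variances are positive, periodic JSED has a different limit, with a strictly smaller excess. Its heavy-traffic delay is therefore discontinuous at every commensurable rate vector. For commensurable rates and service variances proportional to them, we find the limit law in closed form. With identical servers, the law of periodic Join the Shortest Queue is given by the Tutte polynomial of the complete graph, and the law of the policy that skips the $d$ longest queues depends on $\gcd(n,d)$.

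**Keywords:** Load balancing, stale information, heavy traffic.

## 1 Introduction

A central dispatcher routes jobs to $n$ parallel servers with rates $\mu_1,\dots,\mu_n$. To save messages, it observes the queues once every $T$ slots and uses that observation for the whole cycle. Periodic Join the Shortest Queue (JSQ) and periodic Join the Shortest Expected Delay (JSED) send the entire cycle to one server. The policy $k$-SLQ-$d$ skips the $d$ longest queues and visits the others in round-robin order.

Luo and Zubeldia [1] showed that stale information costs nothing to first order in heavy traffic. Let $\epsilon$ be the capacity slack and $\sigma^2$ the total variance of arrivals and services. For fixed $T$, under a strict partial-sum condition, $\epsilon$ times the stationary total queue length converges to an exponential variable with mean $\sigma^2/2$. This mean is optimal, and it is still attained when $T=o(\epsilon^{-1/2})$.

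We ask how far these conclusions extend and what replaces them when they fail. The natural scale is $T\sim\tau/\epsilon$, where the work sent in one cycle is comparable to the backlog. One might expect an extra cost that varies smoothly with $\tau$ and the rates. It depends instead on the arithmetic of the rates.

For example, take Bernoulli arrivals with mean $1-\epsilon$, two Bernoulli servers, and periodic JSED with $T\sim1/\epsilon$. If $\mu=(\frac12,\frac12)$, the scaled mean total queue length tends to
$$1-\frac1{2(e^2-1)}\approx0.92 .$$
If $\mu=(\frac12-\eta,\frac12+\eta)$ with $\eta$ irrational and arbitrarily small, it tends to $1.25-\eta^2$. For fixed $T$, the two limits are $0.25$ and $0.25-\eta^2$.

### 1.1 Our Contribution

All results concern the total queue length, with $n$ fixed and $\epsilon T\to\tau\in(0,\infty)$.

1. **A lower bound.** Every policy that divides each cycle in round-robin order among $m<n$ servers pays an excess of at least a positive multiple of $\tau$, whatever information it uses (Theorem 1). For these policies, the optimality theorem of [1] cannot be extended to $T=\Theta(1/\epsilon)$.

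2. **Sharpness for almost all rates.** For rates linearly independent over $\mathbb Q$, periodic JSED meets the lower bound for $m=1$, both in distribution and in mean (Theorem 2 and Corollary 1).

3. **Resonance.** For commensurable rates and nondegenerate noise, the limit under periodic JSED exists and has a strictly smaller excess. It has a closed form when service variances are proportional to service rates (Theorem 3). No formula continuous in the means and variances can describe the delay at this scale (Corollary 2).

4. **Explicit herding laws.** We evaluate the closed form for two servers, and for periodic JSQ and $k$-SLQ-$d$ with identical servers (Corollaries 3–5).

5. **Methodology.** We identify states that differ by the noiseless effect of a dispatching cycle. This removes the herding oscillations and leaves the stationary equation of a reflected Brownian motion. Its domain can have re-entrant corners, and we prove uniqueness directly.

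Two cases remain open. The lower bound does not cover other ways of splitting a cycle, such as the weighted random splitting of [1]. For $n\ge3$ and rates that are neither linearly independent nor commensurable, we obtain only the bounds in Theorems 1 and 2.

### 1.2 Basic Notation

For $x\in\mathbb R^n$, let $s(x)=\sum_i x_i$, and let $|x|$ be the Euclidean norm. Inequalities and the parts $x^+,x^-\ge0$ are taken coordinatewise, and $\mathbf 1$ is the all-ones vector. A set is *increasing* if it contains every $y\ge x$ whenever it contains $x$. For a real number $y$, $\{y\}=y-\lfloor y\rfloor$. The letters $c,C$ denote positive constants that do not depend on $\epsilon$ and may change from line to line.

## 2 Literature Review

### 2.1 Heavy-traffic Delay Optimality

The drift method [3] and the transform method [4] give the optimal mean and the exponential limit for JSQ with fresh information. Luo and Zubeldia introduced $k$-SLQ-$d$ in [2] and treated general periodic ordering-based policies in [1]. These arguments need the imbalance between queues to be $o(1/\epsilon)$. In our regime, it has the same order as the total queue length.

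### 2.2 Stale Information

Mitzenmacher [5] identified herding under periodic updates, using many-server limits and simulation. Dahlin [6] proposed dispatching rules that account for the age of the information, and van der Boor, Borst and van Leeuwaarden [7] studied sparse updates with many servers. Atar and Lipshutz [8] and He, Yang and Yu [9] proved heavy-traffic limits for policies designed to compensate for delays. We keep the uncompensated policies and compute the stationary cost of their oscillations.

### 2.3 Deterministic Routing

Without noise, a cycle of arrivals acts as one large job. Routing such jobs is closely related to the chairman assignment problem [10] and to balanced and billiard sequences [11, 12]. The closest work is that of van der Laan [13], who minimizes waiting time in fully loaded deterministic systems. The idea that routing costs depend on rational relations among the rates comes from this literature, and our constant $s^*$ below is a quantity of the same kind.

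We show that this dependence survives random arrivals and services under feedback. The noise is negligible in one cycle, but over $1/\epsilon$ cycles it is as large as the queues. The limit laws reflect both effects.

### 2.4 Methodology

We pass to the limit in stationary identities to obtain a basic adjoint relationship [14], in the spirit of [15]. The uniqueness proof combines elliptic regularity [16, 17] with classical logarithmic cutoffs. For identical servers, the noiseless JSQ step is a reversed chip-firing move on the complete graph. The links among chip-firing, parking functions and the Tutte polynomial are classical [18–21].

## 3 Queueing Model and Dispatching Policies

### 3.1 Discrete-time Queueing Model

We use the model of [1], with $n\ge2$. The $A(t)$ jobs that arrive in slot $t$ join one queue. If queue $i$ receives $A_i(t)$ jobs and has potential service $S_i(t)$, then
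$$Q_i(t+1)=[Q_i(t)+A_i(t)-S_i(t)]^+ .$$

**Assumption 1 (Arrivals and services).** The sequences $A,S_1,\dots,S_n$ are mutually independent, i.i.d. in time, nonnegative, integer valued, and bounded uniformly in $\epsilon$. The law of $S_i$ is fixed, with mean $\mu_i>0$ and variance $\sigma_i^2$. The arrival mean is $\Lambda=\|\mu\|_1-\epsilon$, and the arrival variance tends to $\sigma_A^2$ as $\epsilon\downarrow0$. Finally, $\sigma^2:=\sigma_A^2+\sum_i\sigma_i^2>0$.

**Assumption 2 (Critical sampling).** The cycle length satisfies $\epsilon T\to\tau\in(0,\infty)$.

Throughout, $\Upsilon$ is an exponential variable with mean $\sigma^2/2$.

### 3.2 Block Policies and Greedy Policies

Fix $m\in\{1,\dots,n-1\}$, and let $T$ be a multiple of $m$.

**Definition 1 (Block policy).** An *$m$-block policy* selects $m$ distinct servers for each cycle and assigns the slots of the cycle to them in cyclic order. The selection may depend on anything, including future arrivals and services.

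Thus the 1-block policies are all policies that hold one decision for a whole cycle.

**Definition 2 (Greedy policy).** A *greedy policy* selects the $m$ servers with the smallest $Q_i/\mu_i$ at the start of the cycle. Ties and the cyclic order are settled using the current queue lengths and independent randomization. We use this term only in two cases:

- **(G1)** $m=1$, with arbitrary rates. This is periodic JSED.
- **(G2)** All rates are equal. This is $k$-SLQ-$d$ with $d=n-m$ and $k=T/m$. For $m=1$ it is periodic JSQ.

Both cases satisfy the strict partial-sum condition of [1]. By [1, Theorem 1], the chain observed at sampling epochs has a stationary distribution for every $\epsilon>0$. We let $Q$ have any such distribution. Our limits also hold at every other position in the cycle (Appendix D), so Little's law converts their means into delays.

### 3.3 The Sustainable Region

Define
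$$p=\frac{\mu}{\|\mu\|_1},\qquad a=mp,\qquad L=\frac{\tau\|\mu\|_1}{m}.$$
A selected server receives a *block* of about $L/\epsilon$ jobs per cycle, and server $i$ can process about $a_i$ blocks per cycle. We call the rates *commensurable* if $p\in\mathbb Q^n$. In that case, $b$ denotes the least positive integer with $ba\in\mathbb Z^n$.

**Definition 3 (Sustainable region).** Let
$$\mathcal D=\Big\{x\in\mathbb R^n:\ \sum_i\lfloor x_i+ta_i\rfloor\ge mt\ \text{ for all }t\in\mathbb Z\Big\},\qquad s^*=\min_{x\in\mathcal D}s(x).$$

Since $s(a)=m$, the constraint with index $t$ is equivalent to
$$s(x)\ge\sum_i\{x_i+ta_i\}.\tag{1}$$

To interpret (1), measure the queues in blocks. Without noise or idleness, their fractional parts rotate by $-a$ in each cycle, whatever the dispatcher does. The total backlog must cover the sum of these fractional parts at every stage of the rotation. The noiseless increments belong to the group
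$$\Gamma=\{z-ta:\ z\in\mathbb Z^n,\ t\in\mathbb Z,\ s(z)=mt\}\subset\{s=0\}.$$

**Lemma 1 (Geometry of the region).**

(a) $\mathcal D$ is closed, increasing and $\Gamma$-invariant, and it contains $\{s\ge n-1\}$. If $\mathcal D_R$ is defined by the constraints $t=0,\dots,R$ only, then $\bigcap_R\mathcal D_R=\mathcal D$ and $\min_{\mathcal D_R}s\uparrow s^*$.

(b) Let $b_i$ be the denominator of $a_i$, with $b_i=\infty$ if $a_i$ is irrational. Then
$$\frac{n-m}2\le\frac12\sum_i\Big(1-\frac1{b_i}\Big)\le s^*\le n-1 .$$

(c) If the rates are linearly independent over $\mathbb Q$, then $\mathcal D=\{s\ge n-1\}$.

(d) If the rates are commensurable, then $\mathcal D$ is a union of closed cubes of the grid $b^{-1}\mathbb Z^n$, and $s^*\le(n-1)(1-1/b)$.

See Appendix B for the proof.

## 4 Lower Bound and Heavy-Traffic Limits

Assumptions 1 and 2 are in force from now on.

### 4.1 A Lower Bound for Block Policies

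**Theorem 1 (Lower bound).** For any family of $m$-block policies, any initial states and every $y\ge0$,
$$\liminf_{\epsilon\downarrow0}\ \liminf_{t\to\infty}\ \mathbb P\big(\epsilon\|Q(t)\|_1>y\big)\ \ge\ \mathbb P(\Upsilon+Ls^*>y).$$
Consequently,
$$\liminf_{\epsilon\downarrow0}\ \liminf_{t\to\infty}\ \epsilon\,\mathbb E\|Q(t)\|_1\ \ge\ \frac{\sigma^2}2+Ls^* .$$

See Appendix C for the proof. Since $s^*\ge(n-m)/2>0$, no block policy is heavy-traffic delay optimal at this scale.

### 4.2 Decomposition and Linearly Independent Rates

**Theorem 2 (Decomposition).** Under a greedy policy, $\mathbb P(\epsilon\|Q\|_1>y)\le Ce^{-cy}$ for all $y\ge0$ and all small $\epsilon$. Every subsequential limit in distribution of $\epsilon\|Q\|_1$ has the form
$$\Upsilon+LH,$$
where $H$ is independent of $\Upsilon$ and takes values in $[s^*,n-1]$.

See Appendix D for the proof. The excess lies between two positive multiples of $\tau$, so $1/\epsilon$ is the scale at which herding enters the limit. For almost every rate vector, the interval $[s^*,n-1]$ is a single point.

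**Corollary 1 (Sharpness).** Suppose the rates are linearly independent over $\mathbb Q$. Under periodic JSED,
$$\epsilon\|Q\|_1\Rightarrow\Upsilon+(n-1)\tau\|\mu\|_1,$$
and the means converge. Hence periodic JSED is asymptotically optimal among all 1-block policies.

This follows from Lemma 1(c) and Theorems 1 and 2. Within this class, exact queue lengths, memory and knowledge of the future give no first-order advantage over the sampled ordering.

### 4.3 Commensurable Rates

For commensurable rates and $z\in\mathbb Z^n$, define
$$\kappa(z)=\max_{0\le t<b}\ \sum_i\big((z_i+tba_i)\bmod b\big),\qquad P(q)=\sum_{z\in\{0,\dots,b-1\}^n}q^{\kappa(z)} .$$
Put $u=L/b$, and for $w>0$ let
$$\Psi(w)=\Big(\frac{1-e^{-uw}}{w}\Big)^n\,\frac{P(e^{-uw})}{1-e^{-buw}} .$$

**Theorem 3 (Resonant limit).** Consider a greedy policy with commensurable rates. Suppose that $v_i:=p_i\sigma_A^2+\sigma_i^2>0$ for every $i$.

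(a) The variable $\epsilon\|Q\|_1$ converges in distribution to a limit $Z=\Upsilon+LH$, and the means converge. The essential infimum of $H$ is $s^*$, and $\mathbb EH<n-1$.

(b) If $\sigma_i^2/\mu_i$ does not depend on $i$, then
$$\mathbb E e^{-wZ}=\frac{\Psi(w+2/\sigma^2)}{\Psi(2/\sigma^2)},\qquad w\ge0,$$
and $\mathbb EZ=Ls^*+n\sigma^2/2+o(1)$ as $\tau\to\infty$.

See Appendix E for the proof.

With commensurable rates the rotation is periodic, so the servers can need their blocks at staggered times. Part (b) shows that for large $\tau$ the greedy policy finds the best staggering: its gap to the lower bound stays bounded while the cost grows linearly. With linearly independent rates no staggering lasts, since all servers eventually need a block at nearly the same time.

**Corollary 2 (Discontinuity).** Fix $\tau$ and $\sigma_A^2$. Let the service laws be indexed by $\mu$ in an open set, with variances that are positive and continuous in $\mu$. Under periodic JSED, the function $\mu\mapsto\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb E\|Q\|_1$ is discontinuous at every commensurable $\mu$.

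Indeed, by Corollary 1 this function equals the continuous expression $\sigma^2/2+(n-1)\tau\|\mu\|_1$ on a dense set. By Theorem 3(a), it is strictly smaller at commensurable points.

## 5 Applications

In this section, $\Upsilon_1,\Upsilon_2,\dots$ have the law of $\Upsilon$ conditioned on $\Upsilon\le u$. All summands are independent. The proofs are in Appendix F.

### 5.1 Two Heterogeneous Servers

**Corollary 3 (Two servers).** Let $n=2$ and $\sigma_1^2/\mu_1=\sigma_2^2/\mu_2$. Under periodic JSED,
$$\epsilon\|Q\|_1\Rightarrow\begin{cases}L+\Upsilon,&p_1\text{ irrational},\\[2pt] L(1-1/b)+\Upsilon+\Upsilon_1,&p_1\text{ rational with denominator }b.\end{cases}$$

The coefficient of $L$ is one minus Thomae's function of $p_1$. For large $\tau$, equal rates cost about half as much as nearly equal rates with an irrational ratio.

### 5.2 Periodic JSQ with Identical Servers

Let $I_n(q)=\sum_j I_{n,j}q^j$ be the Tutte polynomial of the complete graph $K_n$, evaluated at $(1,q)$. For example, $I_2=1$, $I_3=2+q$ and $I_4=6+6q+3q^2+q^3$.

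**Corollary 4 (Herding law for JSQ).** With identical service laws, periodic JSQ has $u=\tau\mu_1$ and
$$\epsilon\|Q\|_1\Rightarrow u\Big[\binom n2+N\Big]+\Upsilon+\Upsilon_1+\dots+\Upsilon_{n-1},$$
where
$$\mathbb P(N=j)=\frac{I_{n,j}\,q^j}{I_n(q)},\qquad q=e^{-2u/\sigma^2}.$$

As $\tau\downarrow0$, this law tends to the exponential law of [1]. As $\tau\to\infty$, after subtracting $u\binom n2$, it tends to a sum of $n$ independent copies of $\Upsilon$.

### 5.3 Skipping the $d$ Longest Queues

**Corollary 5 (Dependence on a greatest common divisor).** With identical service laws, the limit $Z$ under $k$-SLQ-$d$ satisfies
$$\mathbb EZ=\frac{n\tau\mu_1}{2}\cdot\frac{n-\gcd(n,d)}{n-d}+\frac{n\sigma^2}2+o(1)\qquad(\tau\to\infty).$$
If $\gcd(n,d)=1$, then for every $\tau$ the law of $Z$ is that of Corollary 4 with $u=\tau\mu_1/(n-d)$.

For a given sampling interval, the leading term is smallest exactly when $d$ divides $n$. With $n=50$ and $d=24,25,26$, its second factor equals $24/13$, $1$ and $2$, respectively.

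## Appendix A. Auxiliary Notation and Preliminary Theorems

### A.1 Cycle-level Quantities

Throughout the proofs, $\epsilon$ is sufficiently small. Let $B=T\Lambda/m$ and $\delta=\epsilon T/B$. Then $\epsilon B\to L$, and both $\delta$ and $1/T$ are of order $\epsilon$.

Put $X_r=Q(rT)/B$, and let $\chi_r\in\{0,1\}^n$ mark the servers selected in cycle $r$. Define
$$Y_r=X_r+\chi_r-a,$$
and note that $\chi_r-a\in\Gamma$. Let $U_r$ be the vector of unused service in cycle $r$, divided by $B$. Then
$$X_{r+1}=Y_r-\delta p+\xi_r+U_r,\tag{2}$$
where $B\xi_{r,i}$ is the sum of the centered arrivals routed to $i$ minus the sum of its centered potential services.

The total net inputs $\zeta_r=s(\xi_r)-\delta$ are i.i.d. and do not depend on the policy. They satisfy
$$s(X_{r+1})=s(X_r)+\zeta_r+s(U_r).\tag{3}$$

Let $\omega_r$ be the maximum of
$$\Big|B^{-1}\big(\text{arrivals minus potential services of }i\text{ in the first }j\text{ slots of cycle }r\big)-(\chi_i-a_i)\,j/T\Big|$$
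over all $i$, all $0\le j\le T$, and all possible selections $\chi$ and cyclic orders. The $\omega_r$ are i.i.d., bounded by $C$, and do not depend on the policy. The expression inside the absolute value has mean $O(\epsilon)$. Hoeffding's maximal inequality therefore gives
$$\mathbb P(\omega_r>\eta)\le Ce^{-c\eta^2T},\qquad\eta>0.\tag{4}$$

By the Lindley recursion, $U_{r,i}$ is the largest negative part of the unreflected scaled path of queue $i$ during the cycle. That path stays within $\omega_r$ of the linear path from $X_{r,i}\ge0$ to $Y_{r,i}$. Hence
$$\begin{gathered}\|U_r-Y_r^-\|_\infty\le\omega_r,\qquad \|X_{r+1}-Y_r^+\|_\infty\le2\omega_r,\qquad X_{r+1}\ge Y_r-\omega_r\mathbf 1,\\ U_{r,i}>0\ \Longrightarrow\ \min(X_{r,i},Y_{r,i})<\omega_r .\end{gathered}\tag{5}$$

### A.2 Preliminary Theorems

We use Lundberg's inequality: if the i.i.d. steps $\iota$ of a random walk satisfy $\mathbb Ee^{\gamma\iota}\le1$ with $\gamma>0$, then its supremum exceeds $y$ with probability at most $e^{-\gamma y}$.

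The next statement combines the regularity theorem of [16] with the Harnack inequality [17, Theorem 8.20].

**Theorem A.1.** Let $\varpi$ be a finite nonnegative measure on an open ball in $\mathbb R^n$. Let $\alpha_i>0$ be constants and $\beta$ a bounded Borel vector field. Suppose that
$$\int\Big(\sum_i\alpha_i\partial_i^2f+\beta\cdot\nabla f\Big)d\varpi=0$$
for all smooth $f$ with compact support in the ball. Then $\varpi$ has a continuous density in $W^{1,2}_{\rm loc}$, which is either strictly positive or identically zero.

A *parking function* of length $n-1$ is a vector of $n-1$ nonnegative integers whose $j$th smallest entry is at most $j-1$ for every $j$.

**Theorem A.2.** (a) (Pollak; see [18].) Each coset of the subgroup generated by $\mathbf 1$ in $(\mathbb Z/n\mathbb Z)^{n-1}$ contains exactly one parking function.

(b) ([19]; see also [20, 21].) The sum of $q^{\binom{n-1}2-s(y)}$ over parking functions $y$ of length $n-1$ equals $I_n(q)$.

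## Appendix B. Proof of Lemma 1

**Part (a).** The floor function is nondecreasing and upper semicontinuous, so $\mathcal D$ and $\mathcal D_R$ are increasing and closed. Translation by $z-t'a\in\Gamma$ turns constraint $t$ into constraint $t-t'$, which gives invariance. If $s(x)\ge n-1$, the integer $\sum_i\lfloor x_i+ta_i\rfloor$ exceeds $s(x)+mt-n\ge mt-1$, so $x\in\mathcal D$.

Given $t\in\mathbb Z$, simultaneous approximation gives integers $t_k\to+\infty$ with $t_ka\to ta$ modulo $\mathbb Z^n$. The fractional part is lower semicontinuous. Thus (1) for all $t\ge0$ implies (1) for all $t$.

Each $\mathcal D_R$ lies in $\{s\ge0\}$ and is invariant under $\Gamma_0=\{z\in\mathbb Z^n:s(z)=0\}$. Since $\{0\le s\le n-1\}/\Gamma_0$ is compact, the minima exist and converge.

**Part (b).** The long-run average of $\{x_i+ta_i\}$ over $t$ is $1/2$ if $a_i$ is irrational, and at least $(1-1/b_i)/2$ otherwise. Average (1) and use $1/b_i\le a_i$. The upper bound follows from (a).

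**Part (c).** The numbers $1,a_1,\dots,a_{n-1}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $\Gamma$ is dense in $\{s=0\}$. Since $\mathcal D$ is closed and invariant, it is a union of level sets of $s$. For $y<n-1$, the point $\frac{y+1}{n}\mathbf 1-(1,0,\dots,0)$ has sum $y$ and violates constraint $0$.

**Part (d).** The value $\lfloor x_i+ta_i\rfloor$ depends on $x_i$ only through $\lfloor bx_i\rfloor$. So $\mathcal D$ is a union of half-open grid cubes and, being closed, of their closures.

Take a grid point $x$ with $s(x)=(n-1)(1-1/b)$. The difference $\sum_i\{x_i+ta_i\}-s(x)$ is an integer that is at most $1-1/b$. It is therefore nonpositive, and $x\in\mathcal D$. ∎

## Appendix C. Proof of Theorem 1

**Step 1.** We obtain a pathwise bound on the backlog.

Fix $\eta>0$ and choose $R\ge1$ with $\min_{\mathcal D_R}s\ge s^*-\eta$. For $r\ge R$ and $0\le t\le R$, (5) and $X_{r-t}\ge0$ give
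$$X_r+ta+\Big(\sum_{j=r-R}^{r-1}\omega_j\Big)\mathbf 1\ \ge\ \sum_{j=r-t}^{r-1}\chi_j .$$
The right side is an integer vector with sum $mt$. Hence $X_r+(\sum_j\omega_j)\mathbf 1\in\mathcal D_R$, and
$$s(X_r)\ge s^*-\eta-n\sum_{j=r-R}^{r-1}\omega_j .$$

**Step 2.** We add the fluctuations of the total input.

Fix $h>0$, let $M=\lceil h/\delta\rceil$, and take $r\ge M+R$. By (4), with probability tending to one uniformly in $r$, all $\omega_j$ with $r-M-R\le j\le r$ are at most $\eta/(nR)$. On this event, Step 1 and (3) show that every slot $t$ of cycle $r$ satisfies
$$\frac{\|Q(t)\|_1}{B}\ \ge\ s(X_r)-n\omega_r\ \ge\ s^*-3\eta+\max_{0\le j\le M}\ \sum_{i=r-j}^{r-1}\zeta_i .$$

The law of this maximum depends on neither $r$ nor the policy. We have
$$\mathbb E\zeta_0=-\delta,\qquad \operatorname{Var}(\zeta_0)/\delta\to\sigma^2/L,\qquad \mathbb E|\zeta_0|^3=O(\epsilon^{3/2}).$$
By the functional central limit theorem, the maximum converges in law to the supremum over $[0,h]$ of a Brownian motion with drift $-1$ and variance $\sigma^2/L$. As $h\to\infty$, this supremum increases to a variable distributed as $\Upsilon/L$.

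Multiply by $\epsilon B\to L$, and then let $h\to\infty$ and $\eta\downarrow0$. The bound on the mean follows by integrating over $y$ and applying Fatou's lemma. ∎

## Appendix D. Proof of Theorem 2

We use a stationary version of the chain indexed by $r\in\mathbb Z$.

**Step 1.** We bound the tails.

**Lemma 2.** We have $\mathbb P(s(X_0)>y)\le Ce^{-cy}$ and $\mathbb E\,s(U_0)=\delta$. There is also a constant $K$ such that $\mathbb P(U_0\ne0,\ s(X_0)>K)\le e^{-cT}$.

The proof is in Appendix D.1.

**Step 2.** We show that a noiseless system with an infinite past does not idle. Define
$$\Delta_{ij}(x)=\frac{x_j-1}{p_j}-\frac{x_i}{p_i},\qquad \mathcal A=\{x:\ \Delta_{ij}(x)\le0\text{ for all }i\ne j\}.$$

**Lemma 3.** For $r\le0$, let $x_r\in\mathbb R_+^n$, let $\chi_r$ be a greedy selection for $x_r$ with arbitrary tie-breaking, and put $y_r=x_r+\chi_r-a$. If $x_{r+1}=y_r^+$ for all $r<0$, then $x_0$ and $y_0$ belong to $\mathcal D\cap\mathcal A\cap\mathbb R_+^n$.

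The proof is in Appendix D.2.

**Step 3.** We locate the idleness of the stochastic system.

Let $F_i=\{x\in\mathcal D\cap[0,1]^n:x_i=0\}$. Let $\hat F_i$ be the union of $F_i$ and its finitely many translates by the vectors $a-\chi$, where $\chi$ is a selection. This set is compact, lies in $\mathcal D$, and has $s\le n-1$.

We claim that for every $K',\eta>0$ there are $R$ and $\eta'>0$, independent of $\epsilon$, with the following property. If $s(X_0)\le K'$ and $\omega_r\le\eta'$ for $-R\le r\le0$, then
$$\operatorname{dist}(X_0,\mathcal D)\le\eta,\qquad |U_0|\le\eta,\qquad \operatorname{dist}(X_0,\hat F_i)\le\eta\ \text{ whenever }U_{0,i}>0.\tag{6}$$

Suppose not, and take violating paths with $R\to\infty$ and $\eta'\to0$. By (5), $s(X_r)\le K'+n|r|\eta'$ for $-R\le r\le0$. Along a diagonal subsequence, each $X_r$ converges to some $x_r$ and each $\chi_r$ is eventually constant. By (5), the limit satisfies the hypotheses of Lemma 3. Thus $x_0\in\mathcal D$ and $U_0\to y_0^-=0$.

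If $U_{0,i}>0$ infinitely often, then (5) forces $x_{0,i}=0$ or $y_{0,i}=0$. A nonnegative point of $\mathcal A$ with a zero coordinate lies in $[0,1]^n$, so $x_0\in\hat F_i$. Hence (6) eventually holds along the subsequence, a contradiction.

Combining the claim with (4) and Lemma 2 gives $\operatorname{dist}(X_0,\mathcal D)\to0$ in probability, and
$$\mathbb P\big(U_0\neq0\text{ and (6) fails}\big)=o(\epsilon).$$
Since $U_0$ is bounded, $\mathbb E|U_0|^2\le\eta\delta+o(\epsilon)$ for every $\eta>0$. Therefore
$$\mathbb E|U_0|^2=o(\epsilon).\tag{7}$$

Every sequence $\epsilon\downarrow0$ now has a subsequence along which the law of $X_0$ converges weakly to a probability measure $\pi$ on $\mathcal D$, and each measure $\delta^{-1}\mathbb E[U_{0,i};X_0\in\cdot\,]$ converges weakly to a measure $\nu_i$ on $\hat F_i$. The sum $\nu=\sum_i\nu_i$ is a probability measure.

**Step 4.** We derive the limiting stationary equation.

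Let $\alpha_i=v_i/(2L)$, where $v_i=p_i\sigma_A^2+\sigma_i^2$. We show that
$$\int\Big(\sum_i\alpha_i\partial_i^2f-p\cdot\nabla f\Big)d\pi+\sum_i\int\partial_if\,d\nu_i=0\tag{8}$$
for every $\Gamma$-invariant smooth $f$ that is bounded and has bounded derivatives.

Put $W=-\delta p+\xi_0+U_0$. By (2) and invariance, $f(X_1)=f(X_0+W)$. Given $(X_0,\chi_0)$, the coordinates of $\xi_0$ are independent and centered, with
$$\delta^{-1}\,\mathbb E[\xi_{0,i}^2\mid X_0,\chi_0]=\frac{\chi_{0,i}\operatorname{Var}(A)/m+\sigma_i^2}{\epsilon B}.$$
Also $\mathbb E|\xi_0|^3=O(\epsilon^{3/2})$.

Expand $\mathbb E[f(X_0+W)-f(X_0)]=0$ to second order. By (7) and the Cauchy–Schwarz inequality, the remainder and all quadratic terms involving $U_0$ or $\delta p$ are $o(\epsilon)$. Dividing by $\delta$ gives
$$\mathbb E\Big[\sum_i\frac{\chi_{0,i}\sigma_A^2/m+\sigma_i^2}{2L}\,\partial_i^2f(X_0)-p\cdot\nabla f(X_0)+\delta^{-1}U_0\cdot\nabla f(X_0)\Big]\to0 .$$

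It remains to replace $\chi_{0,i}$ by $a_i=mp_i$. For $g=\partial_i^2f$, stationarity of $X_{r,i}\,g(X_r)$ gives
$$\mathbb E\big[(\chi_{0,i}-a_i+W_i)\,g(X_0)\big]=-\mathbb E\big[X_{1,i}\big(g(X_0+W)-g(X_0)\big)\big].$$
The function $g$ is bounded and Lipschitz, $\mathbb E|W|^2\to0$, and $X_1$ is bounded in $L^2$. Hence $\mathbb E[(\chi_{0,i}-a_i)g(X_0)]\to0$, and (8) follows.

**Step 5.** We identify the law of the total.

Let $\theta=2L/\sigma^2$, so that $\sum_i\alpha_i=1/\theta$. Taking $f=e^{\mathrm iws(x)}$ in (8) gives
$$\int e^{\mathrm iws}\,d\pi=\frac1{1-\mathrm iw/\theta}\int e^{\mathrm iws}\,d\nu,\qquad w\in\mathbb R .$$
So under $\pi$, the total $s$ is distributed as an exponential variable of rate $\theta$ plus an independent variable $H$, whose law is that of $s$ under $\nu$. By Step 3, $s^*\le H\le n-1$. Since $\epsilon\|Q\|_1=\epsilon B\,s(X_0)$, this and Lemma 2 prove the theorem.

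Finally, within a cycle the total queue length differs from its initial value by at most $B(n\omega_0+s(U_0))$, whose mean is $o(1/\epsilon)$. The limits thus hold at every position in the cycle. ∎

### D.1 Proof of Lemma 2

Let $d_i(x)=x_i/p_i-s(x)$ and $V(x)^2=\sum_ip_id_i(x)^2$. Then $V$ is a seminorm, $\sum_ip_id_i(x)=0$, and
$$V(x+w)^2=V(x)^2+2\sum_id_i(x)w_i+V(w)^2.\tag{9}$$
In both (G1) and (G2), the sum of the $m$ smallest $d_i(x)$ is negative unless all $d_i(x)$ vanish. By homogeneity and compactness, this sum is at most $-cV(x)$.

Let $x\ge0$ and $y=x+\chi-a$, with $\chi$ greedy. Since $s(y)=s(x)\ge0$, we have $d_i(y)<0$ whenever $y_i<0$. Apply (9) first with the increment $\chi-a$ and then with the increment $y^-$. This gives
$$V(y^+)^2\le V(x)^2-cV(x)+C .$$
Together with (5), it yields constants $K_0,\eta_0,c_0,C_0>0$ such that
$$V(X_{r+1})\le\max\{K_0,\ V(X_r)+\iota_r\},\qquad \iota_r=\begin{cases}-c_0,&\omega_r\le\eta_0,\\ C_0,&\omega_r>\eta_0.\end{cases}$$

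By (4), $\mathbb Ee^{cT\iota_0}\le1$ for a small $c>0$. Iterate the recursion backward from time $0$. The term $V(X_{-j})+\sum_{r=-j}^{-1}\iota_r$ tends to $-\infty$ in probability, by stationarity and the law of large numbers. Hence $V(X_0)\le K_0+\sup_{j\ge0}\sum_{r=-j}^{-1}\iota_r$, and Lundberg's inequality gives
$$\mathbb P(V(X_0)>K_0+y)\le e^{-cTy}.\tag{10}$$

If $U_r\ne0$, then some $X_{r,i}\le C$ by (5), so $s(X_r)\le C(1+V(X_r))$. With (10), this proves the last assertion of the lemma. With (3), it also gives
$$s(X_{r+1})\le\max\{C(1+V(X_r)),\ s(X_r)+\zeta_r\}.$$
The same backward iteration yields
$$s(X_0)\le\sup_{j\ge0}\Big[C\big(1+V(X_{-j-1})\big)-\frac{j\delta}2\Big]+\sup_{j\ge0}\sum_{r=-j}^{-1}\Big(\zeta_r+\frac\delta2\Big).$$

The first supremum has a uniform exponential tail by (10) and a union bound, because $T\delta$ is bounded below. For the second, Hoeffding's lemma gives
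$$\mathbb Ee^{\gamma(\zeta_0+\delta/2)}\le e^{-\gamma\delta/2+C\gamma^2/T}\le1$$
for a small fixed $\gamma>0$, so Lundberg's inequality applies. This proves the tail bound. Taking expectations in (3) now gives $\mathbb E\,s(U_0)=\delta$. ∎

### D.2 Proof of Lemma 3

Since $s(x_{r+1})=s(x_r)+s(y_r^-)$, the sequence $(x_r)_{r\le0}$ is bounded and $\sum_{r<0}s(y_r^-)<\infty$. Therefore
$$\text{the sums }\textstyle\sum_r(\chi_r-a)\text{ over intervals of negative times are uniformly bounded.}\tag{11}$$
For $t\ge0$ we have $x_0+ta\ge\sum_{r=-t}^{-1}\chi_r$. By Lemma 1(a), $x_0\in\mathcal D$.

For $i\ne j$, the step from $x_r$ to $y_r$ has three cases.

- If $j$ is selected and $i$ is not, then $\Delta_{ij}(y_r)=x_{r,j}/p_j-x_{r,i}/p_i\le0$.
- If both or neither are selected, then $\Delta_{ij}$ is unchanged. Both can be selected only in (G2), where $p_i=p_j$.
- If $i$ is selected and $j$ is not, then $\Delta_{ij}$ decreases by $1/p_i$.

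In addition, $\Delta_{ij}(y^+)\le\max\{\Delta_{ij}(y),0\}$ for every $y$.

Suppose that $\Delta_{ij}(x_0)>0$. Reading these rules backward, $\Delta_{ij}(x_r)$ is positive and nonincreasing in $r$, and the first case never occurs at negative times. By boundedness, the third case occurs finitely often. So there is $r_0<0$ with $\chi_{r,i}=\chi_{r,j}$ for all $r\le r_0$.

In (G1), this means that $j$ is never selected before $r_0$, contradicting (11).

In (G2), we have $x_{r,j}>x_{r,i}+1$ for all $r\le0$. In particular, $x_{r+1,j}=y_{r,j}>0$. Since $0<m<n$, some server $l$ has $\chi_{r,l}\ne\chi_{r,j}$ for infinitely many $r\le r_0$. By (11), both signs of this difference occur infinitely often.

At a time $r\le r_0$ when $l$ is selected and $j$ is not, $i$ is not selected either. Then $x_{r,l}\le x_{r,i}<x_{r,j}-1$, so $x_{r+1,l}<x_{r+1,j}$. This strict inequality persists up to time $r_0$. Indeed, it is preserved when $l$ and $j$ are treated alike, it is renewed when only $l$ is selected, and it prevents $j$ from being selected without $l$. So a positive difference $\chi_{r,l}-\chi_{r,j}$ is never followed by a negative one up to time $r_0$, a contradiction.

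Thus $x_0\in\mathcal A$. The three cases give $y_0\in\mathcal A$, and invariance gives $y_0\in\mathcal D$. If $y_0$ had a negative coordinate, membership in $\mathcal A$ would force all its coordinates below $1$. This would violate constraint $0$. Hence $y_0\ge0$. ∎

## Appendix E. Proof of Theorem 3

Now $\Gamma\subset b^{-1}\mathbb Z^n$ is a lattice of rank $n-1$. Take a subsequential limit $(\pi,\nu_1,\dots,\nu_n)$ from Appendix D and project it to $\mathbb R^n/\Gamma$.

Let $\mathcal N$ be the set of points with at least two coordinates in $b^{-1}\mathbb Z$, and put $\Omega=(\mathcal D\setminus\mathcal N)/\Gamma$. By Lemma 1, near each point $x$ of $\Omega$, the set $\mathcal D$ is either a full neighborhood or a half-space $\{y_i\ge x_i\}$. In the second case, $x_i$ is the only coordinate of $x$ on the grid.

The interior of $\mathcal D$ is connected, since moving in direction $\mathbf 1$ leads into $\{s>n-1\}$. Removing $\mathcal N$, which has codimension two, keeps it connected.

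For $x\in F_i$ and $\eta>0$, the point $x-\eta\mathbf 1$ violates constraint $0$. By invariance, $\nu_i$ is therefore carried by $\partial\mathcal D\cap\{x_i\in b^{-1}\mathbb Z\}$.

**Step 1.** We show that $\pi$ gives no mass to grid hyperplanes.

For a smooth $1/b$-periodic function $g$, equation (8) gives
$$\alpha_i\Big|\int g''(x_i)\,d\pi\Big|\le2\|g'\|_\infty .$$
Take a periodic bump with values in $[0,1]$ that equals $1$ on $b^{-1}\mathbb Z$ and is supported within distance $\eta$ of it. Let $g''$ be this bump minus its mean. Then $\|g'\|_\infty=O(\eta)$. Since $\alpha_i>0$, we get $\pi(x_i\in b^{-1}\mathbb Z)=O(\eta)$. Let $\eta\downarrow0$.

**Step 2.** We show that $\pi$ has a positive continuous density $\rho\in W^{1,2}_{\rm loc}(\Omega)$, and that
$$\int_\Omega J\cdot\nabla f=0,\qquad J:=\alpha\nabla\rho+\rho p,\qquad \alpha:=\operatorname{diag}(\alpha_i),\tag{12}$$
for all $f\in W^{1,2}$ with compact support in $\Omega$. Such $f$ need not vanish on the boundary faces.

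Near an interior point, all $\nu_i$ vanish and Theorem A.1 applies directly.

Near a boundary point, translate coordinates so that $\mathcal D$ is locally $\{x_i\ge0\}$. Only $\nu_i$ has mass there, and that mass lies on $\{x_i=0\}$. Let $\mathsf R$ be the reflection in this hyperplane. For a smooth $f$ supported in a small ball, apply (8) to the periodic extension of $f+f\circ\mathsf R$. Its normal derivative vanishes on the face, so the boundary term is zero.

By Step 1, the sum of $\pi$ and its mirror image then satisfies the hypothesis of Theorem A.1, with $\beta_i=-p_i\operatorname{sgn}x_i$ and $\beta_j=-p_j$ for $j\ne i$. This gives regularity up to the face. Integration by parts against even extensions gives (12) locally, and a partition of unity gives it globally. By Theorem A.1, the zero set of $\rho$ is open and closed in $\Omega$, so it is empty.

**Step 3.** We construct cutoffs.

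There are Lipschitz functions $0\le\varphi_k\le1$, compactly supported in $\Omega$, such that
$$\varphi_k\to1\text{ pointwise},\qquad \int_\Omega|\nabla\varphi_k|^2\to0.\tag{13}$$

Take the product of two factors. The first is $\min\{1,(2-s(x)/k)^+\}$. Its energy is $O(1/k)$, because $\{0\le s\le2k\}/\Gamma$ has volume $O(k)$.

The second factor is $0$ within distance $\eta^2$ of $\mathcal N$ and $1$ beyond distance $\eta$. In between, it is linear in the logarithm of the distance. Since $\mathcal N$ is locally a finite union of flats of codimension two, its energy on $\{0\le s\le2k\}/\Gamma$ is $O(k/\log(1/\eta))$. Choose $\eta=e^{-k^2}$.

**Step 4.** We bound the energy of any positive, continuous, integrable solution $\rho\in W^{1,2}_{\rm loc}(\Omega)$ of (12).

Put $G=\nabla\rho/(1+\rho)$ and $\tilde\rho=\rho/(1+\rho)$. Then $\tilde\rho\in L^2$ and $J/(1+\rho)=\alpha G+\tilde\rho p$. Testing (12) with $\varphi_k^2/(1+\rho)$ gives
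$$\int\varphi_k^2\,(\alpha G+\tilde\rho p)\cdot G=2\int\varphi_k\,(\alpha G+\tilde\rho p)\cdot\nabla\varphi_k .$$
By Young's inequality, $\int\varphi_k^2|G|^2\le C\int(\tilde\rho^2+|\nabla\varphi_k|^2)$. Hence $G\in L^2$.

For $M>0$, let $E_M=\{\log(1+\rho)<M\}$, and note that $J\in L^2(E_M)$. Test (12) with $\varphi_k(M-\log(1+\rho))^+$ and let $k\to\infty$. By (13), $\int_{E_M}J\cdot G=0$. Therefore
$$\int_{E_M}(1+\rho)\,\alpha G\cdot G=-\int_{E_M}\rho\,p\cdot G\le C\Big(\int\rho\Big)^{1/2}\Big(\int_{E_M}(1+\rho)|G|^2\Big)^{1/2}.$$
Letting $M\to\infty$, we obtain
$$\int(1+\rho)|G|^2<\infty,\qquad \int\frac{|J|^2}{1+\rho}<\infty.\tag{14}$$

Now set $\psi_M=\varphi_{k(M)}\,(1-\log(1+\rho)/M)^+$. If $k(M)$ grows fast enough, then $\psi_M\to1$ pointwise and
$$\int(1+\rho)|\nabla\psi_M|^2\le2e^M\!\int|\nabla\varphi_{k(M)}|^2+\frac2{M^2}\int(1+\rho)|G|^2\to0.\tag{15}$$

**Step 5.** We prove uniqueness and part (a).

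Let $\rho_1,\rho_2$ be two probability densities as in Step 2. Apply Step 4 to $\rho=\rho_1+\rho_2$, with flux $J$. Put $h=\rho_1/\rho\in(0,1)$. The flux of $\rho_1$ is $hJ+\rho\,\alpha\nabla h$.

Test the equation for $\rho_1$ with $h\psi_M^2$, and the equation for $\rho$ with $h^2\psi_M^2/2$. Subtracting gives
$$\int\psi_M^2\,\rho\,\alpha\nabla h\cdot\nabla h=-2\int h\psi_M\,\rho\,\alpha\nabla h\cdot\nabla\psi_M-\int h^2\psi_M\,J\cdot\nabla\psi_M .$$
Consequently,
$$\int\psi_M^2\,\rho\,|\nabla h|^2\le C\int\rho|\nabla\psi_M|^2+C\Big(\int\frac{|J|^2}{1+\rho}\Big)^{1/2}\Big(\int(1+\rho)|\nabla\psi_M|^2\Big)^{1/2}.$$
The right side tends to zero by (14) and (15). By Fatou's lemma and connectedness, $h$ is constant. Hence $\rho_1=\rho_2$.

The function $s$ is $\Gamma$-invariant, so all subsequential limits of $s(X_0)$ coincide. Theorem 2 gives the form $Z=\Upsilon+LH$ and the convergence of the means.

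Since $\rho>0$, the essential infimum of $s$ under $\pi$ is $s^*$. The same holds for $H$, because an independent exponential summand does not change the essential infimum. Finally, $H\le n-1$, and $s^*<n-1$ by Lemma 1(d). Thus $\mathbb EH<n-1$.

**Step 6.** We prove part (b).

Here $v_i=p_i\sigma^2$, so $\theta\alpha_i=p_i$. The function $e^{-\theta s}$ is integrable on $\Omega$ and has zero flux. By Step 5,
$$\rho(x)\propto e^{-\theta s(x)}.\tag{16}$$

The lattice $\Gamma_0=\{z\in\mathbb Z^n:s(z)=0\}$ has finite index in $\Gamma$, so we may integrate over $\mathcal D/\Gamma_0$. Modulo $\Gamma_0$, the cube $z/b+[0,1/b)^n$ is determined by $z\bmod b$ and $s(z)$. By (1), it lies in $\mathcal D$ exactly when $s(z)\ge\kappa(z)$.

Since $\kappa(z)\equiv s(z)\pmod b$, the admissible totals for a given residue vector are $\kappa(z),\kappa(z)+b,\kappa(z)+2b,\dots$. With $q=e^{-uw}$, we get
$$\int_{\mathcal D/\Gamma_0}e^{-wLs(x)}\,dx=\Big(\frac{1-q}{Lw}\Big)^n\frac{P(q)}{1-q^b}=L^{-n}\Psi(w).$$
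Since $\theta=2L/\sigma^2$, this and (16) give the transform.

Differentiating the transform, with $q=e^{-2u/\sigma^2}$, gives
$$\mathbb EZ=\frac{n\sigma^2}2+u\Big[\frac{qP'(q)}{P(q)}-\frac{nq}{1-q}+\frac{bq^b}{1-q^b}\Big].$$
As $\tau\to\infty$, the bracket equals $\min_z\kappa(z)+O(q)=bs^*+O(q)$, and $uq\to0$. This proves the expansion. ∎

## Appendix F. Proofs of Corollaries 3–5

### F.1 Proof of Corollary 3

The irrational case is Corollary 1.

In the rational case, $bp_1$ is coprime to $b$. The shifts of $z$ therefore run through all residue pairs with the same sum modulo $b$. If that sum is $j\in\{0,\dots,b-2\}$, then $\kappa(z)=b+j$. If it is $b-1$, then $\kappa(z)=b-1$. Hence
$$P(q)=b\,q^{b-1}\frac{1-q^b}{1-q},\qquad \Psi(w)\propto e^{-(b-1)uw}\cdot\frac1w\cdot\frac{1-e^{-uw}}w .$$
In Theorem 3(b), these three factors give the transforms of $L(1-1/b)$, $\Upsilon$ and $\Upsilon_1$. ∎

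### F.2 Proof of Corollary 4

Here $a=\mathbf 1/n$ and $b=n$. By (16), it suffices to count the vectors $z\in\mathbb Z^n$ with $z/n\in\mathcal D$, modulo $n\Gamma$ and with weight $q^{s(z)}$.

An element of $n\Gamma$ can change the first $n-1$ coordinates by any common integer plus any vector of multiples of $n$. It is determined by this change, since its sum is zero. By Theorem A.2(a), each class has exactly one representative for which $y=(n-1-z_i)_{i<n}$ is a parking function. Its last coordinate $z_n$ may be any integer.

By periodicity, $z/n\in\mathcal D$ means that
$$\sum_i\Big\lfloor\frac{z_i-t}n\Big\rfloor+t\ge0,\qquad t=0,\dots,n-1 .$$
For $i<n$ we have $1\le z_i\le n-1$, so the condition for $t=0$ is $z_n\ge0$.

For $t\ge1$, the parking condition allows at most $t-1$ indices $i<n$ with $z_i<t$. Each contributes $-1$, and the other indices $i<n$ contribute $0$. If $z_n\ge0$, the last coordinate contributes at least $-1$. So all the conditions reduce to $z_n\ge0$.

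Since $(n-1)^2=\binom n2+\binom{n-1}2$, Theorem A.2(b) gives the weighted count
$$\frac1{1-q}\sum_yq^{(n-1)^2-s(y)}=\frac{q^{\binom n2}I_n(q)}{1-q}.$$
Multiplying by the integral over one cube gives
$$\Psi(w)\propto e^{-\binom n2uw}\,I_n(e^{-uw})\cdot\frac1w\cdot\Big(\frac{1-e^{-uw}}w\Big)^{n-1}.$$
The stated independent sum follows from Theorem 3(b). ∎

### F.3 Proof of Corollary 5

Let $g=\gcd(n,d)=\gcd(n,m)$. Every $a_i=m/n$ has denominator $b=n/g$, so Lemma 1(b) gives $s^*\ge(n-g)/2$.

Take $x$ with $g$ coordinates equal to each of $0,1/b,\dots,(b-1)/b$. Adding $ta$ permutes its fractional parts, so (1) holds with equality. Hence $s^*=s(x)=(n-g)/2$. The expansion follows from Theorem 3(b) with $L=n\tau\mu_1/(n-d)$.

If $g=1$, then $tm$ runs through all residues modulo $n$. Thus $\kappa$ and $P$ are the same as for $m=1$, while $u=L/n=\tau\mu_1/(n-d)$. ∎
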